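# The Price of Well-Behaved Policies in the Dynamic and Stochastic Knapsack Problem with Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Objects with independent and identically distributed weight-reward pairs arrive over $T$ periods, and each must be loaded into a knapsack or rejected on arrival. Papastavrou, Rajagopalan and Kleywegt showed that, under a concavity condition on the weights, the optimal policy is well-behaved: it grows more lenient with more capacity and with less time to go. This paper determines how much expected reward is lost by insisting on such a policy when the condition is dropped. For rewards of at most 1, the worst-case loss is $\Theta(\log\log T)$. If the weights take at most $m$ values and the horizon is unrestricted, it is $\Theta(m)$. In particular, the loss is not bounded by the reward of any fixed number of objects. The lower bounds hold with equal rewards, and for every deterministic Markov policy that is monotone in capacity alone or in time alone.

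Keywords: dynamic programming, sequential resource allocation, monotone policies, lower bounds

## 1 Introduction

In the static knapsack problem, indivisibility costs little. If objects are loaded in order of reward per unit weight until one does not fit, at most the reward of one object is lost (Dantzig 1957). This paper asks whether the combinatorial effects in the dynamic and stochastic problem can be ignored as cheaply.

Papastavrou et al. (1996) proved that the optimal thresholds of the dynamic problem are monotone in time and in capacity under a *Consistency Condition*: the distribution of the weight, given the reward, is concave. They called such decision rules well-behaved, and gave an example with equal rewards in which both monotonicity properties fail. The condition excludes every discrete weight distribution, and thus group bookings and palletized loads. Yet monotone rules are natural in these applications. One might hope that their theorem survives for all distributions, up to the reward of a few objects.

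It does not. For rewards of at most 1, the following results are obtained:

a. There are instances with equal rewards and $m$ distinct weights in which every monotone policy loses $\Omega(m)$ objects in expectation. One of the two monotonicity requirements is enough to force this loss.

b. In terms of the horizon, these instances give a loss of $\Omega(\log\log T)$.

c. Both orders are exact. There is always a well-behaved policy that loses at most $m$, and one that loses at most $7\ln\ln T+O(1)$. The last bound is uniform over all distributions and capacities.

The structure of optimal policies has been studied in several related models (Lee and Hersh 1993; Van Slyke and Young 2000; Kleywegt and Papastavrou 2001). Brumelle and Walczak (2003) obtained monotone booking curves when requests can be partially satisfied, and gave counterexamples when they cannot. Such examples show that monotone policies can be suboptimal. To our knowledge, no unbounded loss was known for bounded rewards.

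The performance of particular monotone policies has also been analyzed. Lin et al. (2008) showed that switch-over policies lose $O(\sqrt C)$ as the capacity $C$ grows, for a fixed demand model. Arlotto and Xie (2020) gave a well-behaved policy for equal rewards with $O(\log T)$ regret against full foresight, under regularity conditions on the weights; see also Lueker (1998) and Arlotto et al. (2026). For finitely many types, Vera and Banerjee (2021) obtained bounded regret. The constants in these results depend on the distribution. Here the benchmark is the optimal on-line policy, and the constants are absolute.

Closest to the upper bound $m$ is an observation of Balseiro et al. (2022): a policy with $m$ fixed protection levels splits at most $m$ requests. The protection levels used below move in every period, so that count is not available.

The lower bound rests on a stream of very small objects. Any good policy holds a safety reserve for them, and the reserve shrinks predictably as the deadline approaches. For the larger objects, the knapsack then acts like an inventory that is refilled over time. This allows the same packing conflict to be staged repeatedly, at larger and larger scales, although the arrival distribution never changes.

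The upper bounds come from the problem with divisible objects: an object is accepted only if the optimal divisible policy would take all of it. The analysis uses the martingale property of marginal values (compare Akan and Ata 2009) and a perturbation argument in the spirit of Chatterjee (2019).

The results concern orders of growth. The constant in the lower bound is extremely small, and the examples are far too large for numerical study.

Section 2 defines the model. Section 3 introduces the rounding rule and gives the bound $m$. Section 4 contains the lower bound, and Section 5 the matching bound in the horizon. Section 6 concludes. All proofs are in the appendices.

## 2 Model Description

The knapsack has capacity $C$, and the periods are $t=1,\dots,T$. In each period one object arrives with probability $p$, and otherwise none does. Its weight $W>0$ and reward $R\in(0,1]$ have a known joint distribution and are observed on arrival. Different periods are independent, and decisions are final.

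As in Papastavrou et al. (1996), a *policy* $\pi$ maps the period, remaining capacity, weight and reward $(t,c,w,r)$ to acceptance or rejection. It must reject if $w>c$. Let $E[V_t^c\mid\pi]$ be its expected reward from period $t$ on, and let $EV_t^c$ be the optimal value. Randomization and the use of history do not increase $EV_t^c$. The **loss** of $\pi$ is

$$EV_1^C-E[V_1^C\mid\pi].$$

A policy is **monotone in capacity** if acceptance at $(t,c,w,r)$ implies acceptance at $(t,c',w,r)$ for all $c'\ge c$. It is **monotone in time** if acceptance at $(t,c,w,r)$ implies acceptance at $(t',c,w,r)$ for all $t'\ge t$.

A policy is **well-behaved** if it accepts exactly when $r\ge R_t^c(w)$, for a critical reward $R_t^c(w)$ that is non-increasing in $t$ and $c$ and non-decreasing in $w$. Such a policy is monotone in both senses.

Policies may be tailored to the instance, including $C$ and $T$.

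## 3 General Results

Give each object a *density* $\rho\in[0,\bar\rho]$, and let it earn $\rho$ per unit of weight loaded. In this section $\rho=R/W$; in Section 5 this ratio is rounded. A period without an arrival counts as an object with $W=\rho=0$. The index $n$ counts remaining periods, and $c_n$ is the capacity when $n$ periods remain.

Let $\lambda_0:\mathbb R\to[0,\bar\rho]$ be non-increasing, right-continuous, and equal to $\bar\rho$ on $(-\infty,0)$. With med denoting the median, define

$$\lambda_{n+1}(c)=E\,\operatorname{med}\{\lambda_n(c),\ \rho,\ \lambda_n(c-W)\},\qquad U_n(c)=\int_0^c\lambda_n(u)\,du. \tag{1}$$

Suppose that an object finds capacity $c$, with $n$ further periods to follow. Put

$$b_n(\rho)=\inf\{u:\lambda_n(u)\le\rho\},\qquad d=\min\{W,\ (c-b_n(\rho))^+\}.$$

The **divisible rule** loads the amount $d$. The **round-down rule** accepts the object if $c-W\ge b_n(\rho)$, that is, if $\rho\ge\lambda_n(c-W)$, and rejects it otherwise. The following facts about divisible objects are of a standard kind.

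**Lemma 1**

(i) *$\lambda_n(c)$ is non-increasing in $c$, non-decreasing in $n$, and equal to $\bar\rho$ for $c<0$.*

(ii) *$U_{n+1}(c)=E\max_{0\le y\le W}\{\rho y+U_n(c-y)\}$, and the maximum is attained at $y=d$.*

(iii) *If $\lambda_0$ is continuous, then $\lambda_n(c_n)$ is a martingale under the divisible rule.*

Define the *rounding loss* of a rejected object as $\delta=\int_0^d(\rho-\lambda_n(c-y))\,dy$. For an accepted object let $\delta=0$.

**Lemma 2** *Start the round-down rule with $n$ periods and capacity $c$.*

(i) *The expected sum of $\rho W$ over accepted objects is $U_n(c)-E\,U_0(c_0)-E\sum\delta$.*

(ii) *For every bounded non-increasing function $g\ge0$,*

$$E\sum\delta\,\mathbf 1\{d\le g(\rho)\}\ \le\ \int_0^{\lambda_n(c)}g(x)\,dx .$$

**Theorem 1** *If the weights take values $w_1<\dots<w_m$, and $w_0=0$, then some well-behaved policy has loss at most*

$$\sum_{i=1}^m\Big(1-\frac{w_{i-1}}{w_i}\Big)\ \le\ m.$$

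The sum is also at most $1+\ln(w_m/w_1)$. A large loss therefore requires weights of many different orders of magnitude.

## 4 Equal Rewards

In this section every reward is 1. Maximizing the expected reward then means minimizing the expected number of rejected objects, including those that do not fit.

**Theorem 2** *There are absolute constants $\gamma_0>0$ and $A>1$ with the following property. For every integer $m\ge1$ and every $T\ge\exp(A^m)$, there is an instance with unit rewards and at most $4m+2$ distinct integer weights in which*

(i) *every policy that is monotone in capacity has loss at least $\gamma_0m$;*

(ii) *every policy that is monotone in time has loss at least $\gamma_0m$.*

The instance is built in continuous time from $m$ copies of an auxiliary problem, and is then discretized.

### 4.1 A Knapsack That Is Refilled

Let $q$ be a large integer, $h=q^3$ and $N=q^4$. In the *refill problem*, objects arrive during $[0,L]$ according to four independent Poisson processes:

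| Weight | $1$ | $h$ | $2h$ | $3h$ |
|---|---|---|---|---|
| Rate | $2N$ | $1/q$ | $4$ | $1/q$ |

The total weight accepted by time $v$ may never exceed $Nv^2$. Let $J_L$ be the minimum expected number of rejections. Let

$$I=\{v:\ 4.2h\le N(2v-1)\le4.8h\},$$

and let $I_1$ and $I_2$ be the first and second halves of this interval. Call each of the following decisions an **error** if it is made at a time in $I$:

a. rejecting weight $h$ when nothing has been accepted;

b. accepting weight $3h$ when nothing has been accepted;

c. rejecting weight $3h$ when the total weight accepted is $h$.

**Lemma 3** *There is a $q$ such that, for every $L\ge2$, every strategy for the refill problem has at least*

$$J_L+\tfrac1{10}P[\text{an error is made}]$$

*expected rejections. The strategy may use any information that is independent of the future arrivals.*

To avoid errors b and c, one must accept an object with less capacity and reject the same object with more.

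### 4.2 The Instance

Fix $q$ as in Lemma 3, and let $B$ be a large integer that does not depend on $m$. Put $\theta=B^{-3m}$. Choose a real number $\nu$ with $\theta^{-4}\le\ln\nu\le2\theta^{-4}$ such that $K=\sqrt{\nu\ln\nu}$ is an integer multiple of $8N\theta^{-4}$. Put

$$s_j=B^{j-m-1},\qquad u_j=\frac{Ks_j^2}{8N}\quad(j=1,\dots,m),\qquad C=\lceil\nu+K+2\theta K\rceil .$$

Time $s$ runs over $[0,1]$, and there are three kinds of independent Poisson arrivals:

1. *Small objects*, of weight 1 and rate $\nu$.
2. *Filler objects*, of weight $\theta^4K$ and rate $\theta^{-4}/2$.
3. *Copy $j$*, for $j=1,\dots,m$. It consists of the four streams of Section 4.1, with weights multiplied by $u_j$ and rates divided by $s_j$.

Copy $j$ is described in its *local time* $v=s/s_j$, with weights in units of $u_j$. The reserve needed for the small objects is

$$\beta(s)=\nu(1-s)+K\sqrt{1-s}.$$

**Lemma 4** *Let $B$ be large, and let $X$ be Poisson with mean $\nu(1-s)$. Then*

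(i) *$E(X-\beta(s)-\theta K)^+\le\nu^{-\theta/8}$ for $0\le s\le1$;*

(ii) *$E(X-\beta(s)+\theta K)^+\ge\nu^{\theta/8}$ for $0\le s\le1/2$.*

Thus the reserve is almost a hard constraint. After the small and filler objects are served, the capacity released by time $s$ is about

$$K\big(1-\sqrt{1-s}-s/2\big)\approx Ks^2/8=u_jNv^2 .$$

Each copy therefore faces the refill problem on its own scale.

## 5 Random Weights and Random Rewards

The horizon in Theorem 2 is doubly exponential in the loss. The next theorem shows that this is necessary, even with unequal rewards.

**Theorem 3** *Every instance with $T\ge3$ and rewards in $(0,1]$ has a well-behaved policy with loss at most $7\ln\ln T+O(1)$. The implied constant is absolute.*

The policy is explicit. Scale the weights so that $C=1$, and let

$$\rho=\min\{\lfloor R/W\rfloor,\ T^2\},\qquad\bar\rho=T^2 .$$

Let $\lambda_0$ equal $T^2$ on $(-\infty,0]$ and $0$ on $[T^{-2},\infty)$, and be linear in between. The critical reward is

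$$R_t^c(w)=\begin{cases}w\,\lceil\lambda_{T-t}(c-w-1/T)\rceil & w\le c\\ \infty& w>c.\end{cases} \tag{2}$$

The analysis uses two lemmas, both for this $\lambda_0$ and for large $T$. Write $Z=\ln T$. A quantity is *negligible* if it is $O(T^{-k})$ for every fixed $k$, uniformly in all other parameters.

**Lemma 5** *Consider any distribution with densities in $[0,T^2]$. Let $n\le T$, $0<y<T^2$ and $\ell\ge200/T^2$. Put $Y=W\mathbf 1\{\rho>y\}$, $\mu=EY$ and $a=\ell/100$. Suppose that*

$$Y\le\ell/Z^2,\qquad n\operatorname{Var}Y\le4\ell^2/Z^2,\qquad P[|\rho-y|\le\varepsilon]\le2\varepsilon\ \text{ for }0<\varepsilon<1/2 .$$

*Then, for a negligible $\tau$ that depends only on $T$:*

(i) *$\lambda_i(i\mu+a)\le y+\tau$ and $\lambda_i(i\mu-a)\ge y-\tau$ for all $i\le n$.*

(ii) *Under either rule of Section 3, except with negligible probability, $|c_i-i\mu|\le|c_n-n\mu|+4a$ for all $i\le n$.*

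**Lemma 6** *Suppose that the densities are integers in $[0,T^2]$ and that $\rho W\le1$. Let $Z\le x\le T^2$, $D=8/x$, $n\le T$ and $\lambda_n(c)\ge x/2$. Then at least one of the following holds:*

(a) *$\lambda_n(c+D)\ge(1-6/Z)\,\lambda_n(c)$.*

(b) *If the round-down rule starts with $n$ periods and any given capacity in $[c,c+D]$, then, except with negligible probability, every rejected object has $d\le Z^7/x$.*

While (a) holds, the marginal value barely changes across one object, and rounding is cheap. Once (b) holds, only $O(\log\log T)$ scales of weight can still contribute. Theorems 1–3 together give the following.

**Corollary 1** *For rewards in $(0,1]$, the worst-case loss of the best well-behaved policy is*

(i) *$\Theta(\log\log T)$ as $T\to\infty$, over all instances with horizon $T$;*

(ii) *$\Theta(m)$ as $m\to\infty$, over all instances with at most $m$ distinct weights.*

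*The same orders hold if all rewards equal 1, and if only one of the two monotonicity properties is required.*

## 6 Concluding Remarks

Without the Consistency Condition, the counterintuitive decisions of the optimal policy can be worth arbitrarily many objects. The monotonicity theorems of Papastavrou et al. (1996) therefore do not extend to all distributions with a bounded additive error. They do extend with an error of order $\log\log T$, and this order is best possible.

The sharp constants remain open. The examples also have a very large total reward, so they do not determine the largest *fraction* of the optimal reward that monotonicity can cost.

## Appendix A: Proofs for Section 3

**Proof of Lemma 1.** The median is non-decreasing in each argument, and the median in (1) lies between $\lambda_n(c)$ and $\lambda_n(c-W)$. This gives (i) by induction. Continuity and right-continuity are preserved by bounded convergence.

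By concavity of $U_n$, the maximum in (ii) is attained at $d$ and equals

$$U_n(c)+\int_{c-W}^c(\rho-\lambda_n(u))^+du .$$

This expression vanishes at $c=0$, and its derivative is almost everywhere the median in (1). Integrating and taking expectations gives (ii).

For (iii), consider the cases $b_n(\rho)\le c-W$, $\ c-W<b_n(\rho)\le c$ and $b_n(\rho)>c$. In each case $\lambda_n(c-d)$ equals the median. The second case uses $\lambda_n(b_n(\rho))=\rho$, which follows from continuity. ∎

**Proof of Lemma 2.** Part (i) follows by telescoping Lemma 1(ii).

For (ii), let $\kappa=(\rho-\lambda_i(c_{i+1}))^+$ if the object that finds capacity $c_{i+1}$ is rejected, and $\kappa=0$ otherwise. The median in (1) equals $\lambda_i(c_i)+\kappa$. Hence, conditionally on the past,

$$\lambda_{i+1}(c_{i+1})=E[\lambda_i(c_i)+\kappa],\qquad\delta\le d\kappa. \tag{3}$$

The function $\Psi(x)=\int_0^xg$ is concave and non-negative. If $\kappa>0$, then $\lambda_i(c_i)+\kappa=\rho$. Jensen's inequality therefore gives

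$$\Psi(\lambda_{i+1}(c_{i+1}))\ge E[\Psi(\lambda_i(c_i))+g(\rho)\kappa].$$

Summing over $i$ proves (ii). ∎

**Proof of Theorem 1.** Take $\rho=R/W$, $\bar\rho=2/w_1$ and $\lambda_0=0$ on $[0,\infty)$. Since $\rho<\bar\rho$, the round-down rule accepts only objects that fit. Its critical reward is $w\lambda_{T-t}(c-w)$, so it is well-behaved by Lemma 1(i).

Lemma 1(ii) gives $EV_1^C\le U_T(C)$, so by Lemma 2(i) the loss is at most $E\sum\delta$. Let $g(x)=\max\{w_i:0\le i\le m,\ w_ix\le1\}$. Then $d\le W\le g(\rho)$, and

$$\int_0^\infty g=\sum_{i=1}^m\frac{w_i-w_{i-1}}{w_i}.$$

Now apply Lemma 2(ii). ∎

## Appendix B: Proofs for Section 4

**Proof of Lemma 3.** For $v\in I$ and $k\in\{0,1,3,4\}$, let $J(v,k)$ be the minimum expected number of rejections after time $v$, given that weight $(4-k)h$ has been accepted. Let $X$ be Poisson with mean 2. We show that

$$J(v,k)\to E(X-\lfloor k/2\rfloor)^+\quad\text{as }q\to\infty, \tag{4}$$

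uniformly in $v\in I$ and $L\ge2$. Let $X'$ count the arrivals of weight $2h$ in $(v,1]$. It is Poisson, with mean tending to 2.

*Lower estimate.* With probability tending to 1, we have $X'\le0.1h$, and at least $2N(1-v)-0.1h\ge N-4.9h$ unit objects arrive in $(v,1]$. Suppose this happens. Accepting more than $\lfloor k/2\rfloor$ of the $X'$ objects leaves at most $N-5h$ for these unit objects, so at least $0.1h$ of them are rejected. In either case there are at least $(X'-\lfloor k/2\rfloor)^+$ rejections.

*Upper estimate.* Request all unit objects, the first $\lfloor k/2\rfloor$ objects of weight $2h$ in $(v,1]$, and all objects after time $v_*=1+q^{-1/4}$. Accept a requested object whenever the constraint permits. The expected number of objects not requested is $E(X'-\lfloor k/2\rfloor)^++O(q^{-1/4})$.

Let $F(u)$ be the number of unit arrivals in $(v,u)$ minus its mean. Let $H(u)$ count the other arrivals in $(v_*,u)$. Since

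$$Nu^2-4h-2N(u-v)\ge0.2h+N(u-1)^2,$$

a request at time $u$ can fail only if

- $F(u)+1>0.2h+N(u-1)^2/2$, or
- $u>v_*$ and $H(u)+1>q(u-1)^2/6$.

By Chernoff bounds, both events have probability $\exp(-\Omega(\sqrt q\,u))$. The total arrival rate is $O(q^4)$ and $u\ge1/2$, so the expected number of failed requests tends to 0. This proves (4).

The limits in (4) for $k=0,1,3,4$ are $2$, $2$, $1+e^{-2}$ and $4e^{-2}$. Relative to the opposite decision, which is feasible for large $q$, errors a, b and c cost respectively

$$\begin{aligned}
1+J(v,4)-J(v,3)&\to3e^{-2},\\
J(v,1)-1-J(v,4)&\to1-4e^{-2},\\
1+J(v,3)-J(v,0)&\to e^{-2}.
\end{aligned}$$

Fix $q$ so that all three costs exceed $1/10$. Given any strategy, reverse its first error and continue optimally. This saves at least $\frac1{10}P[\text{error}]$ expected rejections, and at least $J_L$ remain. ∎

From here on, $o(1)$ refers to $B\to\infty$, uniformly in $m$, $j$ and the policy. Implied constants may depend on $q$ and $L$.

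**Proof of Lemma 4.** Put $\mu=\nu(1-s)$ and $z=\sqrt{\ln\nu}$.

(i) Let $r=\sqrt{1-s}+\theta/2$ and $\alpha=z/(r\sqrt\nu)$. Then $\nu^{-1/2}\le\alpha=o(\theta)$, $\ \mu\le\nu r^2$, and $\beta(s)+\theta K-\mu\ge Kr(1+\theta/3)$. Use $x^+\le e^{\alpha x}/\alpha$ and $e^\alpha-1-\alpha\le\alpha^2(1+\alpha)/2$. The expectation is at most

$$\sqrt\nu\,\exp\{z^2(1+\alpha)/2-z^2(1+\theta/3)\}=\nu^{\alpha/2-\theta/3}\le\nu^{-\theta/8}.$$

(ii) For integers $i\ge\mu$, Stirling's formula gives

$$P[X=i]\ge\frac{\exp\{-(i-\mu)^2/(2\mu)\}}{e\sqrt i}.$$

Consider the integers $i$ with $\beta(s)-\theta K/2\le i\le\beta(s)-\theta K/4$. They lie in $[\mu,2\nu]$, and there are at least $\theta K/5\ge e\sqrt{2\nu}$ of them. Each satisfies $(i-\mu)^2/(2\mu)\le z^2(1-\theta/4)/2$ and $i-\beta(s)+\theta K\ge\sqrt\nu$. Together they contribute at least $\nu^{\theta/8}$. ∎

**Proof of Theorem 2.**

*Step 1: Constants.* Define two events in the refill problem. Let $E_0$ be the event that nothing arrives up to the end of $I$. Let $E_1$ be the event that exactly one object arrives up to the end of $I$, and that it has weight $h$ and arrives in $I_1$. Put

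$$p_0=\min\{P[E_0],P[E_1]\},\qquad\gamma=\frac{p_0|I_2|}{10q}\in(0,1).$$

These numbers do not depend on $L$.

Extend the arrivals to all $v\ge0$. Call an object arriving at time $v>L$ *excessive* if the total weight of all arrivals up to and including it exceeds $NLv/2$. The total weight $S(v)$ of the arrivals in $[0,v]$ satisfies $Ee^{S(v)}=e^{c_1v}$, where $c_1$ depends only on $q$. So the expected number of excessive objects is at most

$$(2N+6)\int_L^\infty e^{3h+c_1v-NLv/2}\,dv .$$

Fix $L\ge2$ so that this is at most $\gamma/2$.

In the instance of Section 4.2, let $G$ be the event that, for every $s$, the weights of the small and of the filler arrivals in $[0,s]$ are within $\theta K/2$ of their means $\nu s$ and $Ks/2$. The maximal form of the Chernoff bound gives $P[G^c]\le\exp(-\Omega(\theta^{-2}))$. The number of objects that are not small is Poisson with mean $O(\theta^{-4})$.

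*Step 2: A good strategy.* Let $\eta=L\sqrt N/(B-1)$. Each copy *requests* objects as follows.

- Up to local time $L$, it simulates an optimal refill strategy and requests the objects which that strategy accepts. It omits those that arrive when $\lfloor Nv^2\rfloor>(1-\eta)Nv^2$. Such times have measure $o(1)$.
- After local time $L$, it requests every object that is not excessive.

On average, a copy leaves at most $J_L+\gamma/2+o(1)$ objects unrequested. Its requested weight by local time $v$ is at most $Nv^2\psi(v)$, where

$$\psi(v)=(1-\eta)\min\{1,L/v\}\,\mathbf 1\{v\ge N^{-1/2}\}.$$

The local times of successive copies differ by a factor $B$, so

$$\sum_j\psi(s/s_j)\le1-\eta+\sum_{i\ge1}L\sqrt N\,B^{-i}=1 .$$

Hence all copies together request weight at most $Ks^2/8$ by time $s$.

Request every filler object as well. Accept a requested object if it leaves capacity at least $\beta(s)+\theta K$, and accept every small object that fits. On $G$ all requests are granted, because $\sqrt{1-s}\le1-s/2-s^2/8$ implies

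$$C-(\nu+K/2)s-\theta K-Ks^2/8\ge\beta(s)+\theta K .$$

By the Cauchy–Schwarz inequality, the expected number of refused requests is $o(1)$.

Small objects are rejected only if they exhaust the capacity left after the last granted request, or the initial capacity if there is none. Apply Lemma 4(i) at time 0 and at every granted request. The expected number of rejected small objects is then $O(\theta^{-4}\nu^{-\theta/8})=o(1)$. In total, the expected number of rejections is at most

$$m\,(J_L+\gamma/2+o(1)). \tag{5}$$

*Step 3: A good policy solves $m$ refill problems.* Let $\pi$ be a policy that is monotone in capacity or in time. Steps 3 and 4 show that its expected number of rejections is at least

$$m\,(J_L+\gamma-o(1)). \tag{6}$$

We may assume that this number is at most $m(J_L+1)$. Fix $j$. Let $c(s)$ be the remaining capacity, and let $a(v)$ be the weight accepted from copy $j$, in local units. With probability $1-o(1)$, all of the following hold.

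1. The event $G$ occurs, and $\pi$ rejects at most $\theta^{-1}$ objects. This uses Markov's inequality.
2. For all $s\le1/2$, $c(s)\ge\beta(s)-\theta K$. Indeed, by Lemma 4(ii), a first violation is followed by at least $\nu^{\theta/8}$ expected rejections.
3. During $[0,Ls_j]$, no object of a copy $i>j$ arrives, and the arrivals of copies $i<j$ weigh at most $u_jB^{-1/2}$. The corresponding expected number and expected weight are $O(1/B)$ and $O(u_j/B)$.

Define the *deficit* of a state as

$$D(s,c)=C-(\nu+K/2)s-c .$$

Since $\theta K/u_j\le8N/B$, conditions 1 and 3 give

$$D(s,c(s))=u_j\,(a(v)+o(1))\qquad(v\le L). \tag{7}$$

For $v\le L$ we have $s\le L/B$, so condition 2 gives

$$D(s,c(s))\le K\big(1-s/2-\sqrt{1-s}\big)+4\theta K=u_j\,(Nv^2+o(1)).$$

Thus $a(v)\le Nv^2+\varepsilon$, for a deterministic $\varepsilon=o(1)$.

With probability $1-o(1)$, copy $j$ has no arrival at a time $v\le L$ for which $(Nv^2,Nv^2+\varepsilon]$ contains an integer. Let $G_j$ be the event that this and conditions 1–3 hold. Since $a(v)$ is an integer, $a(v)\le Nv^2$ for all $v\le L$ on $G_j$.

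Consider the refill strategy that imitates the decisions of $\pi$ on copy $j$ as long as the constraint permits. It agrees with $\pi$ on $G_j$, and the number of arrivals it faces has bounded second moment. By Lemma 3, the expected number of objects of copy $j$ that $\pi$ rejects is at least

$$J_L+\tfrac1{10}P[\pi\text{ makes an error on copy }j]-o(1). \tag{8}$$

*Step 4: Monotonicity forces errors.* Consider the line $D(s,c)=hu_j/2$. Assign to each state $(s,c)$ a *reference state*.

- If $\pi$ is monotone in capacity, keep $s$ and move $c$ to the line, rounding down.
- Otherwise $\pi$ is monotone in time. Keep $c$ and move $s$ to the line, truncating to $[0,1]$.

Let $\mathcal A$ be the set of states at whose reference state $\pi$ accepts weight $3hu_j$. Membership in $\mathcal A$ depends only on $s$ in the first case, and only on $c$ in the second.

The deficit decreases in both $s$ and $c$. So, at local times in $I_2$, monotonicity implies that $\pi$ accepts weight $3hu_j$ in states of $\mathcal A$ with deficit $o(u_j)$. It also implies that $\pi$ rejects this weight in states outside $\mathcal A$ with deficit $(h+o(1))u_j$.

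For $v\in I_2$, define two indicators from the history just before $v$:

- $\chi_0(v)=1$ if copy $j$ has had no arrival, and the state is in $\mathcal A$;
- $\chi_1(v)=1$ if copy $j$ has had exactly one arrival, of weight $h$ and in $I_1$, and the state is not in $\mathcal A$.

Put $\tau_i=E\int_{I_2}\chi_i(v)\,dv$. An arrival of local weight $3h$ while one of the indicators equals 1 can happen at most once, so its probability is $(\tau_0+\tau_1)/q$. On $G_j$, by (7), it entails error b if $\chi_0=1$, and error a or c if $\chi_1=1$. It remains to show that

$$\tau_0+\tau_1\ge p_0|I_2|-o(1). \tag{9}$$

If membership in $\mathcal A$ depends only on time, then $E[\chi_0(v)+\chi_1(v)]\ge p_0$ for each $v\in I_2$, and (9) follows.

Suppose that it depends only on capacity, and regard $\mathcal A$ as a set of integers. On $G_j$, by (7), the capacities at the two ends of $I_2$ are within $O(K)$ of deterministic values. So during $I_2$ the capacity descends through a fixed set $\mathcal C$ of $\nu s_j|I_2|-O(K)$ consecutive integers.

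The accepted objects that are not small weigh $O(K)$ in total up to this time. Hence all but $O(K)$ members of $\mathcal C$ are found as the current capacity by a small object arriving in $I_2$. The expected number of small arrivals while $\chi_i=1$ is $\nu s_j\tau_i$. Therefore

$$\nu s_j\tau_0\ge P[E_0\cap G_j]\,|\mathcal C\cap\mathcal A|-O(K),\qquad
\nu s_j\tau_1\ge P[E_1\cap G_j]\,|\mathcal C\setminus\mathcal A|-O(K).$$

Since $K=o(\nu s_j)$, adding these inequalities proves (9).

The error probability in (8) is thus at least $10\gamma-o(1)$. Summing over $j$ gives (6). By (5), the loss is at least $m(\gamma/2-o(1))$.

*Step 5: Discrete time.* Let $T\ge\nu^5$. Divide $[0,1]$ into $T$ equal intervals, and let the object of a period be the first arrival in its interval, if there is one. This defines an instance of Section 2.

The total arrival rate is at most $2\nu$. So the event that some interval contains two arrivals has probability $O(\nu^{-3})$. By the Cauchy–Schwarz inequality, it contributes $O(\nu^{-1/2})$ to any expected reward.

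A discrete policy, held constant on each interval, is a continuous-time policy with the same monotonicity. Conversely, a randomized discrete policy can simulate the strategy of Step 2 by sampling the arrival times and the omitted arrivals. Both conversions change the expected reward by $o(1)$.

Fix $B\ge10$ so large that the loss is at least $m\gamma/4$ for every $m$. Since $\ln\nu^5\le10B^{12m}\le B^{13m}$, the theorem holds with $\gamma_0=\gamma/4$ and $A=B^{13}$. ∎

## Appendix C: Proofs for Section 5

**Proof of Lemma 5.** By Bernstein's inequality and a union bound, the sum of $Y-\mu$ over every block of at most $n$ consecutive periods has absolute value at most $a/2$, except with probability $T^2\exp(-\Omega(Z^2))$. This is negligible. Also, $Y\le a$ and $\mu\le a$.

(i) Let med denote the median that defines $\lambda_{i+1}(c)$ in (1). Separating the cases $\rho>y$ and $\rho\le y$ gives

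$$(\operatorname{med}-y)^+\le(\lambda_i(c-Y)-y)^+,\qquad(y-\operatorname{med})^+\le(y-\lambda_i(c-Y))^+.$$

Let $S_i$ be a sum of $i$ independent copies of $Y$. Jensen's inequality and induction yield

$$(\lambda_i(c)-y)^+\le T^2P[S_i>c-T^{-2}],\qquad(y-\lambda_i(c))^+\le T^2P[S_i<c].$$

Since $T^{-2}\le a/2$, this proves (i).

(ii) Assume the bound on block sums, and that no arriving density is within $\tau$ of $y$. Both hold except with negligible probability. Put $\Delta_i=c_i-i\mu$.

If $\Delta_{i+1}>2a$, then by (i) an object with $\rho>y$ is loaded in full. Hence $\Delta_i\le\Delta_{i+1}-(Y-\mu)$. An excursion above $2a$ begins either at $\Delta_n$ or at a value of at most $2a+\mu$. So $\Delta_i\le|\Delta_n|+4a$ throughout.

By (i), loading all or part of an object with $\rho\le y$ never leaves a capacity below $i\mu-a$. So an excursion below $-2a$ begins either at $\Delta_n$ or at a value of at least $-3a$. During the excursion such objects are refused, and $\Delta_i\ge\Delta_{i+1}-(Y-\mu)$. This gives the lower bound. ∎

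**Proof of Lemma 6.** Put $\bar w=Z/x$. A rejected object has $b_i(\rho)\ge0$, so it has $d\le(c+D)^+$. Thus (b) holds if $c\le Z^4\bar w$. Assume that $c>Z^4\bar w$.

*A modified instance.* Let $k_0=\lfloor x/Z\rfloor\ge1$. Replace objects with $\rho\le k_0$ by empty periods. Give each other object the density $\tilde\rho=\rho-\zeta$, where $\zeta$ is independent and uniform on $(0,1)$. All remaining weights are at most $\bar w$.

In (1), deleting an object has the same effect as setting its density to 0. So in effect every density is lowered by at most $x/Z$. By induction, the modified marginal values satisfy

$$\lambda_i-x/Z\le\tilde\lambda_i\le\lambda_i. \tag{10}$$

For $k_0\le y\le T^2$, put $Y_y=W\mathbf 1\{\tilde\rho>y\}$ and $M(y)=nEY_y$. The function $M$ is continuous and non-increasing, and $M(T^2)=0$. If $c<M(k_0)$, choose $y_0$ with $M(y_0)=c$. Otherwise let $y_0=k_0$. Put

$$\sigma^2=n\operatorname{Var}Y_{y_0},\qquad\ell=Z\sigma+Z^2\bar w,\qquad a=\ell/100 .$$

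Then $D\le\bar w\le a$. Since $\sigma^2\le c\bar w$, we also have $\ell\le c/2$.

Lemma 5 applies to the modified instance at $y_0$. If $c>M(y_0)+a$, then $y_0=k_0$. Lemma 5(i) and (10) would then give $\lambda_n(c)\le2x/Z+\tau<x/2$, a contradiction. Hence

$$M(y_0)\le c\le M(y_0)+a .$$

Choose $y_+>y_0$ with $M(y_+)=M(y_0)-\ell>0$. Choose $y_-\le y_0$ with $M(y_-)=M(y_0)+\ell$, or let $y_-=k_0$ if no such value exists. For $y\in[y_-,y_+]$,

$$nE(Y_y-Y_{y_0})^2\le\bar w\ell\le\ell^2/Z^2. \tag{11}$$

So Lemma 5 applies at every such $y$, with the same $\ell$.

*Case 1: $\sigma\le Z^4\bar w$.* Then $\ell\le2Z^6/x$.

Suppose first that $[y_-,y_+]$ contains no integer. Then $y_+-y_-<1$ and $M(y_-)=M(y_0)+\ell$. Lemma 5(i) gives $\tilde\lambda_n(c)\le y_++\tau$ and $\tilde\lambda_n(c+D)\ge y_--\tau$. By (10),

$$\lambda_n(c)-\lambda_n(c+D)\le x/Z+1+2\tau\le3x/Z,$$

which implies (a).

Suppose next that the interval contains an integer $k$. Then $Y_k=W\mathbf 1\{\rho>k+1/2\}$, so Lemma 5 applies to the original instance at $y=k+1/2$, with $\mu=EY_k$. Every capacity in $[c,c+D]$ is within $\ell+2a$ of $n\mu$.

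Except with negligible probability, the round-down rule therefore has $c_{i+1}\le i\mu+\ell+7a$ for all $i<n$. An object with $\rho\le k$ has $b_i(\rho)\ge i\mu-a$, and so $d\le2\ell$. Every other object has $d\le\bar w$. This gives (b).

*Case 2: $\sigma>Z^4\bar w$.* We prove (a) by perturbing the arrivals slightly, so that they absorb the extra capacity $D$. Note that $\ell\le2Z\sigma$ and $n\ge Z^8$.

For independent objects $\xi,\xi'$ of the modified instance, let

$$\Gamma(\xi,\xi')=\big(Y_{y_+}(\xi')-Y_{y_-}(\xi)\big)^+ .$$

We have $nE\big[\big((Y_{y_0}(\xi')-Y_{y_0}(\xi))^+\big)^2\big]=\sigma^2$ and $\bar w\ell\le2\sigma^2/Z^3$. By (11) and the triangle inequality in $L^2$,

$$\sigma^2/2\le nE\Gamma^2\le\sigma^2 .$$

Put $\varepsilon=1/(Z^2\sigma)$. In each of the first $\lfloor n/2\rfloor$ periods, independently, draw $\xi'$ and replace the arriving object $\xi$ by $\xi'$ with probability $\varepsilon\Gamma(\xi,\xi')$. The perturbed sequence has two properties.

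First, the sum of $\Gamma$ over the periods with a replacement has independent terms in $[0,\bar w]$. Its mean is at least $\varepsilon\sigma^2/6\ge Z^2\bar w/6$. So it exceeds $D$, except with negligible probability.

Second, the law of a perturbed object has likelihood ratio $1+\varepsilon f$ with respect to the unperturbed law, where

$$f(\xi)=E[\Gamma(\xi',\xi)-\Gamma(\xi,\xi')\mid\xi],\qquad Ef=0,\quad|f|\le\bar w,\quad nEf^2\le4\sigma^2 .$$

Under the perturbed law, the sum of $f$ over these periods has mean at most $4\sigma/Z^2$ and variance at most $8\sigma^2$. By Bernstein's inequality it is at most $Z\sigma$, except with negligible probability. In that case the likelihood ratio of the whole sequence is at most $e^{1/Z}$. Hence, for every function $H$ of the sequence with values in $[0,T^2]$,

$$E\,H(\text{perturbed})\le e^{1/Z}\,E\,H(\text{unperturbed})+\text{negligible}. \tag{12}$$

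In particular, events of negligible probability remain so.

Now run the divisible rule of the modified instance twice. The path $c_i$ starts from $c$ and uses the unperturbed sequence. The path $c_i'$ starts from $c+D$ and uses the perturbed sequence. By Lemma 5(ii) and (12), except with negligible probability, both paths stay within $6a$ of $iM(y_0)/n$, and no density is within $\tau$ of $y_+$ or $y_-$.

For $i\ge n/2$ we have $i\ell/n\ge50a$. So by Lemma 5(i) at $y_+$ and $y_-$, in each of the first $\lfloor n/2\rfloor$ periods each path loads an amount between $Y_{y_+}$ and $Y_{y_-}$ of its own object. If $y_-=k_0$, the upper bound holds trivially.

A replacement therefore lowers $c_i'-c_i$ by at least $\Gamma$. Without a replacement, $(c_i'-c_i)^+$ does not increase, because the map $c\mapsto c-d$ is non-decreasing and 1-Lipschitz. So $c_i'\le c_i$ at $i=\lceil n/2\rceil$, except with negligible probability. For this $i$, Lemma 1(iii) and (12) give, up to negligible terms,

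$$\tilde\lambda_n(c)=E\tilde\lambda_i(c_i)\le E\tilde\lambda_i(c_i')\le e^{1/Z}\tilde\lambda_n(c+D).$$

By (10), $\lambda_n(c+D)\ge e^{-1/Z}(\lambda_n(c)-2x/Z)$. Since $\lambda_n(c)\ge x/2$, this implies (a). ∎

**Proof of Theorem 3.** The loss never exceeds $T$, so we may assume that $T$ is large.

*Step 1: Reduction to the rounding loss.* Policy (2) is well-behaved by Lemma 1(i). Consider the round-down rule started from $1-1/T$. It accepts all objects with $\rho=T^2$, and these weigh at most $1/T$ in total. It accepts any other object only if its capacity stays non-negative. So it never loads more than 1, and its decisions are those of (2).

Let $Q$ be the expected sum of $R-\rho W$ over all arrivals with $\rho=T^2$. For the other objects, $0\le R-\rho W\le W$. Hence $EV_1^1\le Q+U_T(1)+1$.

Since $U_0\le1/2$, Lemma 2(i) shows that policy (2) earns at least

$$Q+U_T(1-1/T)-1/2-E\sum\delta .$$

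Concavity, $U_T(0)=0$ and $U_T(1)\le T+1/2$ give $U_T(1)-U_T(1-1/T)\le3/2$. The loss is therefore at most $3+E\sum\delta$.

*Step 2: Rounds.* Follow the round-down rule and write $\Lambda_n=\lambda_n(c_n)$. For the analysis only, divide time into rounds. At the start of a round, let $x$ be the current value of $\Lambda$, and let $D=8/x$. If $x<Z$, *halt* the division into rounds. Otherwise, before each period of the round, with $c=c_{n+1}$, test whether

$$\lambda_n(c)\ge(1-6/Z)\,\lambda_n(c-D). \tag{13}$$

Halt if the test fails. A round is *complete* when $\Lambda$ leaves $(x/2,2x)$, and the next round then begins. A round also ends at a halt or at the deadline.

Whenever a test is made,

$$\lambda_n(c)\le\Lambda_{n+1}\le\lambda_n(c-D). \tag{14}$$

For the second inequality, note that an object with $W>D$ has $\rho<x/8$. So (1) gives $\Lambda_{n+1}\le\max\{\lambda_n(c-D),x/8\}$, while $\Lambda_{n+1}>x/2$.

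If the test is passed, (13) and (14) show that on $[c-D,c]$ the function $\lambda_n$ takes values in $[x/4,3x]$ and varies by at most $18x/Z$.

*Step 3: The loss in one round.* At the start of the round, launch a companion path $c_n'$ from the same state, using the divisible rule on the same arrivals. We claim that $0\le c_n-c_n'\le4/x$ throughout the round.

Assume this at time $n+1$. An object with $d>0$ on either path has $\rho\ge\lambda_n(c_{n+1})\ge x/4$, and so $W\le4/x$. There are two cases.

- The round-down rule accepts. The gap does not grow, and $c_n'\le\max\{c_{n+1}'-W,\ b_n(\rho)\}\le c_n$.
- The round-down rule rejects. Either the gap is unchanged, or $b_n(\rho)\le c_n'\le c_n<b_n(\rho)+W$ with $W\le4/x$.

This proves the claim. It also shows that both paths end the period in $[c_{n+1}-D,c_{n+1}]$. So at the end of the round their marginal values differ by at most $18x/Z$.

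Apply optional stopping to (3) and to Lemma 1(iii). Conditionally on the start of the round, $E\sum\kappa$ over the round equals the expected final difference of these marginal values. Since $\delta\le4\kappa/x$, the expected rounding loss of the round is at most $72/Z$.

*Step 4: The number of rounds.* Let $\phi\in[1/4,3]$ be the ratio of the final to the initial value of $\Lambda$ in a round. By (3), its conditional mean is at most 1. Also,

$$\ln\phi\le\phi-1-\tfrac16\,\mathbf 1\{\phi\notin(1/2,2)\}.$$

The sum of $\ln\phi$ over all rounds telescopes, and is at least $\ln(Z/(4T^2))\ge-2Z$. So the expected number of complete rounds is at most $12Z$. At most one round is incomplete. The expected rounding loss of all rounds is therefore $O(1)$.

*Step 5: The loss after a halt.* If the halt occurs because $x<Z$, apply Lemma 2(ii) with $g(\rho)=\min\{1,1/\rho\}$. Every rejected object has $d\le g(\rho)$, so the expected remaining loss is at most $1+\ln Z$.

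Suppose instead that (13) fails. By (14), Lemma 6 applies at capacity $c-D$, and alternative (b) must hold. The next capacity lies in $[c-D,c]$, because an object with $W>D$ has $\rho<x/8<\lambda_n(c-W)$ and is rejected.

Apply Lemma 2(ii) with $g(\rho)=\min\{Z^7/x,1/\rho\}$. Since $\Lambda_{n+1}<2x$, the objects with $d\le g(\rho)$ contribute at most $1+\ln(2Z^7)$. Since $\delta\le1$, the others contribute at most 1 in the current period, and by (b) a negligible amount afterwards.

In total, $E\sum\delta\le7\ln Z+O(1)$. ∎

**Proof of Corollary 1.** The upper bounds are Theorems 1 and 3. For the lower bounds, apply Theorem 2 with $\lfloor\ln\ln T/\ln A\rfloor$ copies for (i), and with $\lfloor(m-2)/4\rfloor$ copies for (ii). ∎
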